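\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bbx}{\bar{\mathbf{x}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Convergence Proof of Local SGD\\ for Over-Parameterized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

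\begin{abstract}
An over-parameterized model can fit all of its training samples at once, so nodes
with very different data may still share a minimizer. For convex losses of this
kind, Qin, Etesami and Uribe proved that $T$ iterations of Local SGD with $K$ local
steps per round give error $\cO(K/T)$, and error $\cO(1/T)$ under a data similarity
condition. We give a simpler proof of their theorem. One inequality, derived in
three lines from convexity and smoothness, covers local steps and communication
steps alike, and the theorem follows by summing it. The assumptions and the output
point are unchanged. The proof also halves the bound and doubles the range of
stepsizes, and the resulting constant is attained by an example. We add a short
proof of their companion theorem for non-convex losses.
\end{abstract}

\section{Introduction}

When training data are spread over many nodes, communication often costs more than
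computation. Minibatch SGD communicates at every update of the model. Local SGD,
also called Federated Averaging \citep{mcmahan,stich}, lets each node make $K$
updates of its own before the models are averaged.

With heterogeneous data, the local models drift apart between communications. The
usual analysis follows their average and bounds the drift separately, which leads
to a stepsize of order $1/K$ \citep{khaled,karimireddy,koloskova}.

Over-parameterization changes this picture. If the model interpolates the data
\citep{ma,vaswani}, all sample losses have a common minimizer. \citet{qin} showed
that for convex losses Local SGD then converges with a stepsize independent of $K$.
Their main theorem gives full weight to the first and the last step of each round,
and gives the other steps a weight $c\in[0,1]$ that measures data similarity. Most
of their proof is devoted to the last step. The purpose of this paper is to show
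that this step needs no estimate of its own.

\subsection{Related Works}

The closest work is \citet{qin}, which contains the only earlier proof of the
theorem that we know of. That proof has a lemma for one local step and a second,
longer lemma for one round. The second lemma retains the consensus error just
before averaging, expands it through the last stochastic update, and bounds it from
below by a difference of function values. The statement, the weights, and the
insight that averaging releases a useful consensus term are all due to these
authors. Earlier, \citet[Lemma~1]{zhang} summed the local decreases of the distance
to a common minimizer in order to bound the gradient norms of Local GD.

Inequalities for a gradient computed at one point and used at another are well
known. They appear in the theory of inexact oracles \citep{devolder}, in the
perturbed strong convexity lemma of \citet{karimireddy}, and in the progress lemmas
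of \citet{khaled} and \citet{wang}. The last three works pair them with a bound on
the drift. Our Lemma~\ref{lem:step} belongs to this family. It combines two
textbook inequalities \citep[Theorem~2.1.5]{nesterov}, and its proof is adapted
from the textbook one. What we contribute is the way it is applied.

More recent analyses show a benefit of local steps under other hypotheses, such as
separable logistic regression \citep{crawshaw} or bounded second-order
heterogeneity \citep{patel}.

\subsection{Contributions and Organization}

\begin{itemize}
\item We prove the main theorem of \citet[Theorem~1]{qin}, on general convex
losses, by a single one-step recursion. The bound obtained is smaller than theirs
by a factor of $2$ at equal stepsizes, and by a factor of $4$ when each result is
used with its largest stepsize.
\item We give an instance on which this bound holds with equality.
\item We prove their non-convex result \citep[Theorem~2]{qin} by one induction and
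one descent step per round.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Bounds for general convex (GC) and non-convex (NC) losses. Here
$D=\|\bx^0-\bx^*\|$, $\Delta=f(\bx^0)-f^*$, and $W$ is the total weight in
Theorem~\ref{thm:convex}.}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Objective & Stepsize & Bound & Reference\\ \hline
GC & $\eta\le 1/(2L)$ & $D^2/(\eta W)$ & \citet{qin}\\ \hline
GC & $\eta\le 1/L$ & $D^2/(2\eta W)$ & Theorem~\ref{thm:convex}\\ \hline
NC & $\eta\le 1/(3KL\rho)$ & $9\Delta/(\eta T)$ & \citet{qin}\\ \hline
NC & $\eta\le 1/(3KL\rho)$ & $8\Delta/(\eta T)$ & Theorem~\ref{thm:nonconvex}\\ \hline
\end{tabular}
\end{table}

The convex proof rests on the following observation. In a communication step, the
outcome is the same if each node computes its gradient at its own point $\bx_i$ but
takes the step from the average $\bbx$. Lemma~\ref{lem:step} says that moving the
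starting point in this way costs at most $\|\bx_i-\bbx\|^2$. On average over the
nodes, this is exactly what the move saves in squared distance to the minimizer.
The two terms cancel, so the consensus error is never estimated, from above or from
below. No bound on the second moment of the gradients and no division into rounds
is needed.

Section~\ref{sec:setup} gives the assumptions. Section~\ref{sec:main} states the
theorems and presents the extremal instance, and Section~\ref{sec:conclusion}
concludes. Appendix~\ref{sec:proofs} proves both theorems without appeal to any of
the cited results.

\section{Problem Formulation}\label{sec:setup}

We work in the setting of \citet{qin}. Node $i\in[n]=\{1,\dots,n\}$ draws samples
from a distribution $\cD_i$ on a set $\Omega_i$, and the common goal is to solve
\[
\min_{\bx\in\R^d} f(\bx):=\avg f_i(\bx),
\qquad f_i(\bx):=\E_{\xi_i\sim\cD_i}f_i(\bx,\xi_i).
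\]

\begin{assumption}[Minimizer, smoothness, unbiasedness]\label{as:general}
The function $f$ attains its minimum $f^*$ at a point $\bx^*$. Every
$f_i(\cdot,\xi_i)$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, and
$\E_{\xi_i}\nabla f_i(\bx,\xi_i)=\nabla f_i(\bx)$.
\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
Every $f_i(\cdot,\xi_i)$ is convex.
\end{assumption}

Over-parameterization enters through one of the next two conditions. The first is
used for convex losses and the second for non-convex losses.

\begin{assumption}[Interpolation]\label{as:interp}
$\nabla f_i(\bx^*,\xi_i)=0$ for all $i\in[n]$ and $\xi_i\in\Omega_i$.
\end{assumption}

\begin{assumption}[Strong growth]\label{as:sgc}
For some $\rho>0$, we have
$\E_{\xi_i}\|\nabla f_i(\bx,\xi_i)\|^2\le\rho\|\nabla f(\bx)\|^2$ for all
$i\in[n]$ and $\bx\in\R^d$.
\end{assumption}

\begin{definition}[Data similarity, \citealp{qin}]\label{def:c}
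Under Assumptions~\ref{as:general}--\ref{as:interp}, let $c$ be the largest number
in $[0,1]$ such that any $\bx_1,\dots,\bx_n\in\R^d$ with mean $\bbx$ satisfy
\begin{equation}\label{eq:c}
\avg\big(f_i(\bx_i)-f_i(\bx^*)\big)\ge c\,\big(f(\bbx)-f^*\big).
\end{equation}
\end{definition}

Since $\bx^*$ minimizes each $f_i$, inequality \eqref{eq:c} always holds with
$c=0$. When the $f_i$ coincide, Jensen's inequality gives $c=1$.

\section{Convergence of Local SGD}\label{sec:main}

Algorithm~\ref{alg} runs for $T=RK$ iterations and communicates at the times
$\I=\{0,K,\dots,RK\}$. The samples of each iteration are independent of those of
earlier iterations. We write $\bbx^t=\avg\bx_i^t$, so that $\bx_i^t=\bbx^t$ for
every $i$ when $t\in\I$.

\begin{algorithm}[ht]
\caption{Local SGD}\label{alg}
\begin{algorithmic}[1]
\State Start every node at $\bx_i^0=\bx^0$.
\For{$t=0,\dots,T-1$}
\State Each node $i$ draws $\xi_i^t\sim\cD_i$ and computes
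$\bg_i^t=\nabla f_i(\bx_i^t,\xi_i^t)$.
\If{$t+1\in\I$}
\State $\bx_i^{t+1}=\frac1n\sum_{j=1}^n(\bx_j^t-\eta\bg_j^t)$ for all $i$
\Else
\State $\bx_i^{t+1}=\bx_i^t-\eta\bg_i^t$ for all $i$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate Analysis}

\begin{theorem}[General convex functions]\label{thm:convex}
Suppose that Assumptions~\ref{as:general}--\ref{as:interp} hold, $K\ge2$ and
$0<\eta\le1/L$. Put
\[
w_t=\begin{cases}1&\text{if }t\in\I\text{ or }t+1\in\I,\\
c&\text{otherwise,}\end{cases}
\qquad W=\sum_{t=0}^{T-1}w_t,
\qquad \hat\bx^T=\frac1W\sum_{t=0}^{T-1}w_t\bbx^t .
\]
Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E[f(\hat\bx^T)-f^*]\le\frac{\|\bx^0-\bx^*\|^2}{2\eta W}
=\frac{K\|\bx^0-\bx^*\|^2}{2\eta\,\big(cKT+2(1-c)T\big)} .
\end{equation}
\end{theorem}

Theorem~1 of \citet{qin} is this statement restricted to $\eta\le1/(2L)$, with the
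right-hand side doubled. It therefore follows in full, including the rates
$\cO(1/T)$ for $c>0$ and $\cO(K/T)$ for $c=0$.

\begin{theorem}[Non-convex functions]\label{thm:nonconvex}
Suppose that Assumptions~\ref{as:general} and~\ref{as:sgc} hold and
$0<\eta\le\frac1{3KL\rho}$. Then Algorithm~\ref{alg} satisfies
\[
\min_{0\le t\le T-1}\E\|\nabla f(\bbx^t)\|^2
\le\frac1R\sum_{r=0}^{R-1}\E\|\nabla f(\bbx^{rK})\|^2
\le\frac{8\,(f(\bx^0)-f^*)}{\eta T}.
\]
\end{theorem}

This contains Theorem~2 of \citet{qin}, where the constant is $9$.

\subsection{A Lower Bound for the Convergence Rate of Local SGD}

\citet{qin} give an instance with $c=0$ and error of order $K/T$. The next instance
concerns the numerical constant. It uses the Huber function, which \citet{drori}
identified as a worst case for gradient descent.

\begin{proposition}[General convex functions]\label{prop:sharp}
For all $n,R\ge1$ and $K\ge2$, there is an instance with $c=1$ for which
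\eqref{eq:main} is an equality at $\eta=1/L$, with $\|\bx^0-\bx^*\|=1$.
\end{proposition}

\begin{proof}
Let $d=1$, $x^0=1$ and $a=1/T$, and let every sample loss equal
\[
f(x)=\begin{cases}Lx^2/2&\text{if }|x|\le a,\\
La\,(|x|-a/2)&\text{if }|x|\ge a.\end{cases}
\]
Assumptions~\ref{as:general}--\ref{as:interp} hold with $x^*=0$ and $f^*=0$, and we
have $c=1$ and $W=T$. A step from a point $x\ge a$ subtracts $a$, so the iterates
at times $0,\dots,T-1$ are $1,1-a,\dots,a$. Hence $\hat x^T=(1+a)/2\ge a$ and
$f(\hat x^T)=La/2=1/(2\eta W)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For convex losses under interpolation, every iteration of Local SGD decreases the
nodes' mean squared distance to the minimizer, and the same inequality accounts for
the decrease whether or not the nodes communicate. Summing these decreases gives
the theorem of \citet{qin} with a numerical factor that cannot be improved
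uniformly in $c$. We have not determined the best factor for a fixed $c<1$.

\appendix
\section{Proof of Theorems}\label{sec:proofs}

\subsection{Preliminaries}

We use two standard facts. An $L$-smooth function $\phi$ satisfies
\begin{equation}\label{eq:smooth}
\phi(\by)\le\phi(\bx)+\langle\nabla\phi(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2,
\end{equation}
as one sees by integrating the gradient from $\bx$ to $\by$. Vectors
$\bx_1,\dots,\bx_n$ with mean $\bbx$ satisfy
\begin{equation}\label{eq:var}
\|\bbx\|^2+\avg\|\bx_i-\bbx\|^2=\avg\|\bx_i\|^2,
\end{equation}
as one sees by expanding the squares.

\subsection{Proof of Theorem~\ref{thm:convex}}

Translate so that $\bx^*=0$, and subtract a constant from each sample loss so that
$f_i(0,\xi_i)=0$. All losses are then nonnegative, $f^*=0$, and the following lemma
applies to each $f_i(\cdot,\xi_i)$.

\begin{lemma}\label{lem:step}
Let $\phi$ be convex and $L$-smooth with $\phi(0)=0$ and $\nabla\phi(0)=0$, and let
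$0<\eta\le1/L$. For all $\bx,\by\in\R^d$,
\[
\|\by-\eta\nabla\phi(\bx)\|^2+2\eta\,\phi(\by)\le\|\by\|^2+\|\bx-\by\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\bg=\nabla\phi(\bx)$. Since $\eta L\le1$,
\begin{align*}
2\eta\,\phi(\by)-\|\bx-\by\|^2
&\le 2\eta\,\phi(\bx)+2\eta\langle\bg,\by-\bx\rangle
&&\text{by \eqref{eq:smooth} at $\bx$}\\
&\le 2\eta\,\phi(\eta\bg)+2\eta\langle\bg,\by-\eta\bg\rangle
&&\text{by convexity at $\bx$}\\
&\le \|\eta\bg\|^2+2\eta\langle\bg,\by-\eta\bg\rangle
&&\text{by \eqref{eq:smooth} at $0$.}
\end{align*}
The last expression equals $\|\by\|^2-\|\by-\eta\bg\|^2$.
\end{proof}

Let $\Phi_t=\avg\|\bx_i^t\|^2$. Fix $t$, and set
\[
\by_i=\begin{cases}\bbx^t&\text{if }t+1\in\I,\\ \bx_i^t&\text{otherwise.}\end{cases}
\]
The new iterates are either the vectors $\by_i-\eta\bg_i^t$ themselves or $n$
copies of their mean. In both cases $\Phi_{t+1}\le\avg\|\by_i-\eta\bg_i^t\|^2$, so
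Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:step}
\Phi_{t+1}+\frac{2\eta}{n}\sum_{i=1}^n f_i(\by_i,\xi_i^t)
\le\avg\big(\|\by_i\|^2+\|\bx_i^t-\by_i\|^2\big)=\Phi_t .
\end{equation}
The equality is \eqref{eq:var} when $t+1\in\I$, and is trivial otherwise.

The point $\by_i$ is determined before $\xi_i^t$ is drawn, so
$\E f_i(\by_i,\xi_i^t)=\E f_i(\by_i)$. Moreover, $\avg f_i(\by_i)\ge w_tf(\bbx^t)$:
if $t\in\I$ or $t+1\in\I$, then every $\by_i$ equals $\bbx^t$, and otherwise this
is \eqref{eq:c}. Taking expectations in \eqref{eq:step} therefore yields
\[
\E\Phi_{t+1}+2\eta\,w_t\,\E f(\bbx^t)\le\E\Phi_t .
\]
By Jensen's inequality and summation over $t$,
\[
2\eta W\,\E f(\hat\bx^T)\le2\eta\sum_{t=0}^{T-1}w_t\,\E f(\bbx^t)
\le\Phi_0=\|\bx^0\|^2 .
\]
Since $W=\frac TK\big(2+c(K-2)\big)$, this is \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

As in \citet{karimireddy}, we treat a round as one inexact gradient step and
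measure the drift from the point where the round starts. By
Assumption~\ref{as:general}, the functions $f_i$ and $f$ are $L$-smooth. We may
assume that $f$ is not constant, and then Assumption~\ref{as:sgc} and Jensen's
inequality force $\rho\ge1$.

Fix $s\in\I$ with $s<T$. Let $\E_s$ denote expectation given the samples drawn
before time $s$, and let $\|\bz\|_s=(\E_s\|\bz\|^2)^{1/2}$. Put $\bx=\bbx^s$,
$G=\|\nabla f(\bx)\|$ and $\delta=\frac32\eta K\sqrt\rho\,G$. The stepsize
condition gives
\begin{equation}\label{eq:delta}
L\delta\le\tfrac12G,\qquad \tfrac L2\delta^2\le\tfrac38\eta KG^2 .
\end{equation}

We claim that $\|\bx_i^t-\bx\|_s\le\delta$ for all $i$ and all $s\le t\le s+K$.
This is clear for $t=s$. If it holds at all times $u$ with $s\le u<t$, then at
those times Assumption~\ref{as:sgc} and smoothness give
\[
\|\bg_i^u\|_s\le\sqrt\rho\,\|\nabla f(\bx_i^u)\|_s
\le\sqrt\rho\,(G+L\delta)\le\tfrac32\sqrt\rho\,G=\frac{\delta}{\eta K}.
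\]
The vector $\bx-\bx_i^t$ is a sum of at most $K$ terms $\eta\bg_i^u$, or an average
of such sums. The triangle inequality thus completes the induction.

Now apply \eqref{eq:smooth} to $f$ at $\bx$, and use unbiasedness and the claim:
\[
\E_s f(\bbx^{s+K})\le f(\bx)
-\eta\sum_{t=s}^{s+K-1}\avg\E_s\langle\nabla f(\bx),\nabla f_i(\bx_i^t)\rangle
+\tfrac L2\delta^2 .
\]
Replacing $\nabla f_i(\bx_i^t)$ by $\nabla f_i(\bx)$ changes each expected inner
product by at most $GL\delta$, and the new inner products average to $G^2$. Hence,
by \eqref{eq:delta},
\[
\E_s f(\bbx^{s+K})\le f(\bx)-\eta K(G^2-GL\delta)+\tfrac L2\delta^2
\le f(\bbx^s)-\tfrac18\eta K\|\nabla f(\bbx^s)\|^2 .
\]
Taking expectations and summing over $s=0,K,\dots,(R-1)K$ gives
\[
\frac{\eta K}{8}\sum_{r=0}^{R-1}\E\|\nabla f(\bbx^{rK})\|^2\le f(\bx^0)-f^*,
\]
which is the theorem, because $T=RK$. \qed

\end{document}
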